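# Lorenz Dominance in Fair Ranking: Tight Limits under Two-Sided Quotas

Claude

*Autonomous unpublished manuscript*

## Abstract

García-Soriano and Bonchi proved that the maxmin-fair distribution over rankings is Lorenz-dominant, and hence minimizes inequality, if all group quotas are upper bounds or there are only two groups. We determine how far this extends to lower and upper bounds together.

For every $\varepsilon>0$ there are three fixed group shares for which, under proportional quotas, the maxmin-fair distribution can have $\Omega(n^{1-\varepsilon})$ times the optimal spread. A different distribution does much better. If the smallest share is $p$, Lorenz dominance is attainable within a factor $O(1/p)$, for any number of individuals and groups, and this is tight already for three groups. Finally, under arbitrary two-sided quotas, every explicitly given maxmin-fairness problem embeds in a ranking problem of linear size.

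## 1 Introduction

A group quota moves some people down a ranking and others up. A lottery over rankings can share out these movements, and one then has to choose the lottery. García-Soriano and Bonchi [1] choose the *maxmin-fair* one, which gives lexicographic priority to the worst-off. A strong argument for their choice is that, under upper-bound quotas, it is *Lorenz-dominant* [1, Theorem 3.2]: for all $k$ at once, it maximizes the total expected value of the $k$ worst-off individuals. Protecting the worst-off and minimizing inequality are then the same task.

Their model and their algorithm allow both lower and upper bounds. Their dominance theorem covers this case only for two groups. We ask what happens with more groups.

Formally, number the individuals $1,\dots,n$ by decreasing merit, and let $r(u)$ be the position of $u$ in a ranking $r$. As in the examples and experiments of [1], the value of $r$ to $u$ is the number of positions gained, $V(r,u)=u-r(u)$. The *spread* of a distribution is its largest expected value minus its smallest.

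**Table 1: The valid rankings of Example 1 and their values.**

| Ranking | $V(r,1)$ | $V(r,2)$ | $V(r,3)$ |
|---|---|---|---|
| $\langle 3,2,1\rangle$ | $-2$ | $0$ | $2$ |
| $\langle 2,3,1\rangle$ | $-2$ | $1$ | $1$ |
| $\langle 3,1,2\rangle$ | $-1$ | $-1$ | $2$ |

**Example 1.** Three individuals belong to three groups. The quotas say that individual 1 is not first and individual 3 is not last. The maxmin-fair distribution always picks the last ranking in Table 1, but the middle one is better in total for its two worst-off individuals. So no distribution is Lorenz-dominant. The cause is a three-way exchange: to give one position to individual 1, we must take two from individual 2 and give the other to individual 3.

**Example 2.** Let $n=2m+2$. The merit order lists a group $B$ of size $m$, a group of size $m$ that the quotas hold in positions $m+1,\dots,2m$, and two singleton groups $c$ and $a$. The quotas also keep $c$ out of the top $2m$ and $a$ out of last place. Swapping $c$ and $a$ gives spread 2.

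Whenever $c$ keeps its position, $B$ loses at least $m+2$ positions in total. If this has probability $y$, someone loses at least $\max\{1-y,\,y(m+2)/m\}\ge\frac{m+2}{2m+2}$ in expectation. This bound is attained by sharing the loss within $B$ (Lemma 3.1), and then $c$ and all of $B$ lose exactly this amount. So the maxmin-fair distribution gives $a$ an expected gain of $(m+2)/2>n/4$.

**Proportional quotas.** These examples use irregular constraints. Our main results concern *proportional quotas*, the floor and ceiling constraints considered for instance in [4]. A group with share $\pi$ of the population must hold between $\lfloor\pi i\rfloor$ and $\lceil\pi i\rceil$ of the top $i$ positions, for every $i$. We write $p$ for the smallest share.

**Paper contributions and roadmap.** After defining approximate Lorenz dominance (Section 3), we prove the following.

- Maxmin fairness can be polynomially far from minimizing inequality, even with three groups of fixed shares (Theorem 4.1). For shares $(\frac16,\frac1{12},\frac34)$ its spread can be $\Omega(n^{0.27})$ times the optimum. Other fixed shares give $\Omega(n^{1-\varepsilon})$, and the ratio never exceeds $n$.
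- The best factor of Lorenz dominance that can be guaranteed under proportional quotas is $\Theta(1/p)$. The lower bound uses three groups (Theorem 4.2). The upper bound holds for any number of groups and is achieved in polynomial time (Theorem 5.1).
- For arbitrary quotas and the general value functions of [1], maxmin-fair ranking is universal (Theorem 6.1).

## 2 Related work

The closest work is [1], which builds on the study of matchings in [2] and uses the constraints of Celis, Straszak and Vishnoi [3]. Its dominance theorem rests on submodularity, as do the classical results of Fujishige [5] and of Dutta and Ray [6]. We know of no earlier bound on Lorenz dominance in this model for two-sided quotas and three or more groups.

Later work combining individual and group fairness in ranking pursues other objectives, such as worst-case underranking [7] or utility subject to probability constraints [8]. Do et al. [9] seek rankings that are Lorenz-undominated. In sortition, where quotas overlap, maxmin objectives are known to be capable of giving some individuals very high selection probabilities [10].

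Our notion of approximation is the approximate majorization of Kumar and Kleinberg [11] and Goel and Meyerson [12], applied to signed displacements; see also [13]. Section 5 uses the doubling technique of incremental approximation [14], together with transpositions of interval-restricted permutations as in [15]. Section 6 is in the spirit of Itai's reduction of linear programming to flows with equal-flow constraints [16], and of the universality theorem of De Loera and Onn [17].

## 3 Approximate Lorenz Dominance

The individuals $[n]$ are partitioned into groups. For each group and each $i$, the quotas bound from below and above the number of its members in the top $i$ positions. A ranking that meets the quotas is *valid*. We assume that one exists, and all distributions are over valid rankings. Until Section 6, $V(r,u)=u-r(u)$.

### 3.1 Framework

Write $D[u]=\mathbb E_{r\sim D}V(r,u)$. Following [1], a distribution $F$ is *maxmin-fair* if, for all $D$ and $u$,

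$$D[u]>F[u]\ \Longrightarrow\ \exists v:\ D[v]<F[v]\le F[u].\tag{1}$$

Such distributions exist, and they are exactly those whose increasingly sorted vector of expected values is lexicographically largest [1, 2]. They all have the same expected values. Indeed, if $F$ and $F'$ differed, applying (1) to a differing $u$ with least $\min\{F[u],F'[u]\}$ would give a contradiction.

The *loss* of a set $X$ is $\ell_D(X)=-\sum_{u\in X}D[u]$. Let

$$L_k(D)=\max_{|X|=k}\ell_D(X),\qquad L_k^*=\min_D L_k(D).$$

Both are concave in $k$ and vanish at $k=0$ and $k=n$, so both are non-negative. Note that $\operatorname{spread}(D)=L_1(D)+L_{n-1}(D)$.

**Definition 1.** A distribution $D$ is *$\alpha$-Lorenz-dominant* if $L_k(D)\le\alpha L_k^*$ for all $k$.

For $\alpha=1$ this is the property in [1]. In general it says that the loss vector of $D$ is majorized by $\alpha$ times that of any other distribution. Hence $D$ is within a factor $\alpha$ of optimal for every permutation-invariant seminorm, including spread, standard deviation and Gini mean difference.

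A ranking is *sorted* if each group appears in merit order. A set is *initial* if it meets each group in a prefix of that group's merit order. Sorting within groups preserves validity and does not increase the loss of any initial set.

The *window* of $u$ is the smallest interval containing its positions in all sorted valid rankings. A ranking is *fitted* if it places everyone in their window.

**Definition 2.** For a positive integer $q$, the quotas are *$q$-regular* if:

- the endpoints of each window differ by at most $q$;
- in each group, the window of the $j$th member lies in the first $jq$ positions, and that of the $j$th member from the end lies in the last $jq$ positions.

All quotas are $n$-regular.

### 3.2 Properties of valid rankings

The proofs for this subsection are in the Appendix.

**Lemma 3.1 (Shuffling).** *Let $D$ be supported on sorted valid rankings. Let $u_1<\dots<u_m$ belong to one group and have mean expected value $\mu$. If $\sum_{i\le j}D[u_i]\ge j\mu$ for all $j$, then a suitable independent random permutation of these individuals gives each of them expected value $\mu$.*

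**Lemma 3.2 (Smoothing).** *For every $D$ supported on sorted valid rankings there is a distribution $\widehat D$ with the following property. If $\psi$ is concave and $\ell_D(X)\le\psi(|X|)$ for all initial $X$, then $L_k(\widehat D)\le\psi(k)$ for all $k$.*

**Lemma 3.3.** *(a) Fitted rankings are valid.*

*(b) A set of share $\pi$ meets its proportional quota if and only if, for all $j$, the $j$th position it holds lies in $((j-1)/\pi,\lceil j/\pi\rceil]$. A set meets its proportional quota if and only if its complement does.*

*(c) Proportional quotas are $\lceil1/p\rceil$-regular.*

The next statement limits how unequal the maxmin-fair distribution can be.

**Proposition 3.4.** *Let $F$ be maxmin-fair and let $D$ be arbitrary. Then $\operatorname{spread}(F)\le n\cdot\operatorname{spread}(D)$. For $q$-regular quotas, also $\operatorname{spread}(F)\le\operatorname{spread}(D)+2q$.*

## 4 Lower Bounds

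Our first result shows that a single family comes close to both limits in Proposition 3.4.

**Theorem 4.1.** *Fix an integer $h\ge2$ and let $\theta=\log h/\log(6h)$. Consider proportional quotas for three groups with shares $\frac1{3h}$, $\frac1{6h}$ and $1-\frac1{2h}$. For infinitely many $n$ there is a merit order such that:*

*(a) every maxmin-fair distribution has spread at least $h/10$;*

*(b) some distribution with the same minimum expected value has spread at most $4h^2n^{-\theta}$.*

The additive gap is $\Omega(1/p)$, which is optimal up to a constant. For fixed $h$ the ratio is $\Omega(n^\theta)$, and $\theta\to1$ as $h\to\infty$. In particular, on these instances the maxmin-fair distribution is not $o(n^\theta)$-Lorenz-dominant.

Our second result applies to all distributions.

**Theorem 4.2.** *Let $d\ge7$ be odd, let $m\ge1$, and let $n=(2m+1)d$. There is an instance with three groups, proportional quotas and $p=2/d$ in which every $\alpha$-Lorenz-dominant distribution has*

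$$\alpha\ge\frac{d-4}{12}=\frac1{6p}-\frac13 .$$

### 4.1 Proof of Theorem 4.1

Call the groups $A,B,C$, in the order of the stated shares. The quotas will force a surplus on $A$, which could be spread thinly over many people. Maxmin fairness instead makes $A$ share it with $B$. It then makes $B$ help $C$ through the exchange of Example 1, which passes a constant fraction of the surplus to much later members of $A$. Repeating this concentrates the surplus on fewer and fewer people.

**Periods.** Cut the positions into periods of length $6h$. In a valid ranking each period contains two members of $A$, one of $B$, and $\gamma=6h-3$ of $C$. We describe a period by the labels and positions $x_1<x_2<x_3$ of its three members outside $C$.

By Lemma 3.3(b), a period is valid exactly when $2h(j-1)<x_j\le2hj$ for $j=1,2,3$, and its labels are $ABA$, or $BAA$ with $x_2\le3h$, or $AAB$ with $x_2>3h$. We use the valid patterns

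$$\mathsf E=BAA(2h,3h,6h),\qquad \mathsf Z=ABA(2h,4h,6h),\qquad \mathsf N=AAB(2h,4h,6h)$$

and the invalid pattern $\mathsf Z'=ABA(2h+1,4h,6h)$. In a sorted ranking, changing one period has the following effects.

| Change | $A$ | $B$ | $C$ |
|---|---|---|---|
| $\mathsf Z'\to\mathsf Z$ | first member gains $1$ | none | member at $2h$ loses $1$ |
| $\mathsf E\to\mathsf Z$ | first member gains $h$ | loses $2h$ | members at $3h+1,\dots,4h$ gain $1$ each |
| $\mathsf N\to\mathsf Z$ | second member loses $2h$ | gains $2h$ | none |

**The merit order.** Let $J\ge2$. Put $m_i=(6h)^{J-i}$ for $0\le i\le J$, and $m_{J+1}=0$. The merit order consists of a preamble and stages $0,\dots,J$:

$$\underbrace{\mathsf N^{m_0}}_{\text{preamble}}\ \ \underbrace{(\mathsf Z')^{\varphi_0}\,\mathsf Z^{m_0-\varphi_0}\,\mathsf N^{m_0}}_{\text{stage }0}\ \ \underbrace{\mathsf E^{m_1}\mathsf N^{m_1}}_{\text{stage }1}\ \cdots\ \underbrace{\mathsf E^{m_J}\mathsf N^{m_J}}_{\text{stage }J}.$$

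The integer $\varphi_0\in[1,m_0]$ is chosen below. Divide each group into classes of consecutive members.

- $A^0$ is the part of $A$ in the preamble, and $A^{i+1}$ is the part in stage $i$. Thus $|A^{i+1}|=4m_i$.
- $B^0$ is the part of $B$ up to the middle of stage 0. The class $B^{i+1}$ covers the second half of stage $i$ and the first half of stage $i+1$. Thus $|B^{i+1}|=m_i+m_{i+1}$.
- The classes of $C$ are $C^{-1},C^0,\dots,C^J$. The class $C^{-1}$ ends with the member at position $2h$ of the last $\mathsf Z'$ period. For $i\ge1$, the class $C^i$ begins with the member at position $3h+1$ of the first period of stage $i$. Thus $|C^i|=2\gamma m_i$ for $1\le i<J$, and $|C^J|=9h-4$.

**The levels.** We will give value $\mu_i$ to everyone in a class of index $i$. Starting from $\mu_{J+1}\in(0,h/5]$ and $\varphi_{J+1}=0$, define backwards

$$\varphi_i=(5m_i+m_{i+1})\mu_{i+1}+2\varphi_{i+1}\quad(0\le i\le J),\qquad \mu_i=\frac{\varphi_i}{|C^i|}\quad(1\le i\le J).\tag{2}$$

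Then $\varphi_J=5\mu_{J+1}\le h$, and $\mu_J=5\mu_{J+1}/(9h-4)\le\min\{\mu_{J+1}/h,\,1/7\}$. For $i<J$,

$$\varphi_i\le\big(5m_i+(1+4\gamma)m_{i+1}\big)\mu_{i+1}\le9m_i\mu_{i+1}.\tag{3}$$

Since $9/(2\gamma)\le1/h$, we obtain

$$0<\mu_i\le\mu_{i+1}/h\qquad(1\le i\le J).\tag{4}$$

It follows that $\varphi_i\le hm_i$ for all $i$, and that $\varphi_0\le9m_0/14\le m_0$.

All these numbers are proportional to $\mu_{J+1}$, and $\mu_{J+1}=h/5$ gives $\varphi_0\ge\varphi_J=h$. We can therefore fix $\mu_{J+1}\in[h/10,h/5]$ so that $\varphi_0$ is a positive integer. Finally, set $\mu_0=0$ and $\mu_{-1}=-\varphi_0/|C^{-1}|$. The levels $\mu_{-1},\dots,\mu_{J+1}$ are increasing.

**The distribution.** Put $\beta_i=\varphi_i-4m_i\mu_{i+1}\in[0,\varphi_i]$. Modify the merit order as follows, keeping it sorted.

- Change every $\mathsf Z'$ to $\mathsf Z$.
- Change each $\mathsf E$ in stage $i$ to $\mathsf Z$ with probability $\varphi_i/(hm_i)$.
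- Change each $\mathsf N$ in stage $i$ to $\mathsf Z$ with probability $\beta_i/(2hm_i)$.

Members of classes of index 0 do not move. The total expected values of $C^{-1}$, $C^i$ $(i\ge1)$, $A^{i+1}$ and $B^{i+1}$ are respectively

$$-\varphi_0,\qquad \varphi_i,\qquad \varphi_i-\beta_i,\qquad \beta_i-2\varphi_{i+1}.$$

By (2), each class of index $i$ has mean value $\mu_i$.

Each class also satisfies the hypothesis of Lemma 3.1. In $C^{-1}$, the $s$th loser is member number $s\gamma+(m_0-1)\gamma+2h$, so the average loss of a prefix is largest for the whole class.

In a class of positive index, all gains occur in an opening stretch: the first $2m_i$ members of $A^{i+1}$, the first $m_i$ of $B^{i+1}$, or the first $\gamma m_i$ of $C^i$. This stretch splits into runs of length $2$, $1$ or $\gamma$, respectively. Values are non-increasing within each run, and the run totals are non-increasing. So every prefix of the stretch has at least the mean of the stretch, which is at least the class mean. After the stretch nobody gains, so the partial sums are at least the class total.

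Shuffling every class therefore yields a distribution $F$ with value $\mu_i$ throughout each class of index $i$.

**$F$ is maxmin-fair.** Fix an index $j\in\{-1,\dots,J+1\}$ and let $\omega_i=\max\{j+1-i,0\}$. Give weight $\omega_i$ to the members of $A^i$ and $B^i$, and weight $2\omega_i-\omega_{i+1}$ to those of $C^i$. The latter weight is $j+2-i$ for $i\le j$ and is 0 otherwise. The weights $w$ are thus non-increasing along each group, and positive exactly on the classes of index at most $j$.

We claim that $F$ minimizes the expectation of the cost $\sum_uw(u)r(u)$. Shuffling within classes does not change the cost, and sorting does not increase it. A sorted valid ranking keeps everyone in their own period, so it suffices to check each period separately.

In every period, each member of $C$ weighs at least as much as each member of $A\cup B$. Increasing $x_1$, $x_2$ or $x_3$ within its allowed range therefore does not increase the cost. So one of $\mathsf E,\mathsf Z,\mathsf N$ is optimal. There are two cases.

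- *The preamble, or the second half of a stage.* Here $A$ and $B$ have equal weights. Thus $\mathsf N$ and $\mathsf Z$ cost the same, and $\mathsf E$ costs no less.
- *The first half of stage $i$.* Here $A$ has weight $\omega_{i+1}$ and $B$ has weight $\omega_i$. Pattern $\mathsf N$ costs $2h(\omega_i-\omega_{i+1})\ge0$ more than $\mathsf Z$. Pattern $\mathsf E$ costs $W-h(2\omega_i-\omega_{i+1})$ more than $\mathsf Z$, where $W$ is the total weight of the $h$ members of $C$ that move. For $i\ge1$ they lie in $C^i$, so the difference is zero. For $i=0$ they lie in $C^{-1}\cup C^0$, so it is non-negative.

Every pattern used by $F$ is therefore optimal, which proves the claim.

Now suppose that $D[u]>F[u]$, where $u$ has index $j$. By the claim, some $v$ of positive weight has $D[v]<F[v]$. Its index is at most $j$, so $F[v]\le F[u]$. This is (1). Part (a) follows, because $\operatorname{spread}(F)\ge\mu_{J+1}\ge h/10$.

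**A more equal distribution.** Change every $\mathsf Z'$ to $\mathsf Z$, make no other change, and shuffle $C^{-1}$ and $A^1$. Lemma 3.1 applies as before. The minimum expected value is again $\mu_{-1}$. By (3) and (4), the spread is at most

$$\frac{\varphi_0}{\gamma m_0}+\frac{\varphi_0}{4m_0}\le\frac{13}{4}\mu_1\le h^{1-J}.$$

Since $n=6h(m_0+2\sum_im_i)<4(6h)^{J+1}$, we have $n^\theta\le4h^{J+1}$. This gives (b). ∎

### 4.2 Proof of Theorem 4.2

Write $d=2s-1$. Groups $A$ and $C$ have share $2/d$ each, and $B$ has the rest. Describe a period of length $d$ by the positions held by $A$ and $C$:

| Pattern | $A$ | $C$ |
|---|---|---|
| $\mathsf P$ | $s-1,\ d-1$ | $1,\ s$ |
| $\mathsf M$ | $s+1,\ d-1$ | $1,\ s$ |
| $\mathsf Q$ | $s,\ d$ | $1,\ s+1$ |

By Lemma 3.3(b), the two positions of $A$ must lie in $[1,s]$ and $[s,d]$ respectively, and likewise for $C$. The $j$th position of $A\cup C$ must lie in $((j-1)d/4,\lceil jd/4\rceil]$. For $d\ge7$, both $\mathsf P$ and $\mathsf Q$ meet these conditions. Take the merit order $\mathsf P^m\,\mathsf M\,\mathsf Q^m$.

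If we replace $\mathsf M$ by $\mathsf P$, the only loser is a member of $B$, who loses 2. Shuffling this member with all earlier members of $B$ gives

$$L_1^*\le\frac2{m(d-4)}.$$

If we replace $\mathsf M$ by $\mathsf Q$, there are two gainers. One member of $A$ gains 1 and the next member of $A$ loses 1, and shuffling the pair cancels both. One member of $B$ gains 1, and we shuffle it with all later members of $B$. Hence

$$L_{n-1}^*\le\frac1{m(d-4)}.$$

Let $X$ consist of the first $2m+2$ members of $C$, and let $Y$ consist of the last $2m+2$ members of $A$. The merit positions of $X$ are the earliest that the above intervals allow. The merit positions of $Y$ have the same sum as the latest allowed, since $(s+1)+(d-1)=s+d$.

So in every valid ranking $X$ has total loss at least 0, and $Y$ has total gain at least 0. These two integers cannot both be zero, since $A$ and $C$ would then both hold position $s$ of the middle period. Every distribution $D$ therefore satisfies

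$$(2m+2)\big(L_1(D)+L_{n-1}(D)\big)\ge\ell_D(X)-\ell_D(Y)\ge1 .$$

If $D$ is $\alpha$-Lorenz-dominant, this gives $\alpha\ge\frac{m(d-4)}{6(m+1)}\ge\frac{d-4}{12}$. ∎

## 5 Algorithm

We now match Theorem 4.2. This also shows that the dependence on $n$ in Theorem 4.1 is caused by the maxmin criterion and can be avoided.

**Theorem 5.1.** *Every instance with $q$-regular quotas has a $306q$-Lorenz-dominant distribution, which can be sampled in polynomial time.*

**Corollary 5.2.** *The best factor of Lorenz dominance that can be guaranteed is $\Theta(1/p)$ for proportional quotas with all shares at least $p$, and $\Theta(n)$ for arbitrary quotas on at most $n$ individuals. Both statements remain true for three groups.*

The corollary follows from Theorem 5.1, Lemma 3.3(c) and Theorem 4.2, taking $m=1$ for the second statement.

The idea of the proof is that a small initial set stays near the top of the ranking. Different values of $k$ can therefore be served by different distributions in different ranges of positions. The difficulty is to join these distributions at a cost proportional to their *expected* losses. These may be far below one position per person, so even a constant additive cost per join would be too much.

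### 5.1 Splicing

Write $r(X)=\sum_{u\in X}r(u)$.

**Lemma 5.3.** *Let $r,r'$ be fitted rankings, let $i\in[n]$, and let $T=\{u:r(u)\le i\}$. There is a fitted ranking $r''$ that agrees with $r$ on $T$, agrees with $r'$ in all positions after $\max_{v\in T}r'(v)$, and satisfies, for every set $X$,*

$$r''(X)\le r(X\cap T)+r'(X\cup T)-r(T).\tag{5}$$

*Proof.* Start with $\rho=r'$. Suppose that some $v\in T$ has $\rho(v)=s>i$. The $n-s+1$ individuals with $r(u)\ge s$ do not include $v$, so one of them has $\rho(u)<s$. This $u$ lies outside $T$. Swap $u$ and $v$ in $\rho$. Then $u$ moves to a later position that is at most $r(u)$, so it stays in its window.

Each swap decreases $\rho(T)$, and none touches a position after $\max_{v\in T}r'(v)$. Eventually $T$ fills the top $i$ positions. Reorder it as in $r$ to obtain $r''$.

Individuals outside $T$ have only moved later, by $r'(T)-r(T)$ in total. Hence $r''(X\setminus T)\le r'(X\setminus T)+r'(T)-r(T)$, which gives (5). ∎

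Let $P_k(D)$ be the largest loss of an initial set of size at most $k$. Let $Q_\tau(D)$ be the largest loss of an initial set whose members' windows all lie in $[1,\tau]$. Both are non-decreasing in their index, $0\le Q_\tau\le P_\tau$, and $Q_n=P_n$.

**Lemma 5.4.** *Let the quotas be $q$-regular, and let $a$ be an integer with $q\le a\le n/3$. Let $D$ be supported on sorted valid rankings and $D'$ on fitted rankings. There is a distribution $D''$ on fitted rankings such that:*

*(a) $D''[u]=D[u]$ if the window of $u$ lies in $[1,a]$, and $D''[u]=D'[u]$ if it lies in $(3a,n]$;*

*(b) $Q_\tau(D'')\le Q_\tau(D')+4P_{3a}(D)$ for all $\tau\ge3a$.*

*Proof.* Independently draw $r\sim D$, $r'\sim D'$ and a uniform $i\in\{a+1,\dots,2a\}$, and apply Lemma 5.3. The set $T$ is initial, and its windows lie in $[1,i+q]\subseteq[1,3a]$. This proves (a).

For (b), let $X$ be initial with windows in $[1,\tau]$, and put $\bar u=\min\{u,3a\}$. By (5), $\sum_{u\in X}(r''(u)-u)\le S_1+S_2+S_3$, where

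$$S_1=\sum_{u\in X\cap T}(r(u)-\bar u),\qquad S_2=\sum_{u\in X}(r'(u)-u)+\sum_{u\in T\setminus X}(r'(u)-\bar u),\qquad S_3=\sum_{u\in T}(\bar u-r(u)).$$

The terms of $S_1$ with $u>i$ are non-positive, and $r(u)-u>0$ for $u\in[i]\setminus T$. So $S_1\le\sum_{u\in X\cap[i]}(r(u)-u)$. The set $X\cap[i]$ is initial and independent of $r$. Hence $\mathbb ES_1\le P_{3a}(D)$.

In the second sum of $S_2$, the terms with $u>3a$ are non-positive. So $S_2\le\sum_{u\in X'}(r'(u)-u)$, where $X'=X\cup(T\cap[3a])$. This set is initial, has its windows in $[1,\tau]$, and is independent of $r'$. Hence $\mathbb ES_2\le Q_\tau(D')$.

For $S_3$ we use the randomness of $i$. Define

$$\Delta(i,j)=\min\{i,j\}-|\{u\le j:r(u)\le i\}|\ge0 .$$

Writing each integer $x$ as $\sum_{j\ge0}\mathbf 1[x>j]$ gives the identities

$$S_3=\sum_{j<3a}\Delta(i,j),\qquad \sum_{i'=1}^n\Delta(i',j)=\sum_{u\le j}(r(u)-u).$$

Averaging over the $a$ values of $i$ and then over $r$, we get

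$$\mathbb ES_3\le\frac1a\sum_{j<3a}\ell_D([j])\le3P_{3a}(D).$$

Adding the three bounds proves (b). ∎

### 5.2 Proof of Theorem 5.1

Call $a=3^jq$, with $j\ge0$, a *scale* if $6a\le n$. Let $c(a)=\min_DP_{3a}(D)$ and $c^*=\min_DP_n(D)$. These minima are attained by distributions on sorted rankings, and we let $D_a$ be such a minimizer for $c(a)$. The function $c$ is non-decreasing and at most $c^*$.

The *mirrored instance* reverses both the positions and the merit order. It is again $q$-regular. Its initial sets are the complements of the original ones, and the mirrored loss of $[n]\setminus X$ equals the original loss of $X$. So mirroring preserves $Q_n$ and $c^*$, and exchanges $L_k^*$ with $L_{n-k}^*$.

> **Algorithm 1: Approximately Lorenz-dominant ranking**
>
> 1. Let $H$ be a distribution on sorted valid rankings with $P_n(H)=c^*$.
> 2. Select the largest scale, if there is one. After selecting $a$, select the largest scale $a'<a$ with $c(a')\le c(a)/2$, until none exists. Call the selected scales $a_1<\dots<a_S$.
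> 3. For $s=S,\dots,1$, replace $H$ by the result of Lemma 5.4 with $a=a_s$, $D=D_{a_s}$ and $D'=H$.
> 4. Repeat steps 2 and 3 in the mirrored instance, starting from the current $H$.
> 5. Sort the rankings of $H$, and return the distribution given by Lemma 3.2.

**The cost of splicing.** Just after the splice at $a_s$, Lemma 5.4(a) gives $Q_{a_s}(H)\le c(a_s)$. Each later splice in step 3 has $3a_{s'}\le a_s$, so by Lemma 5.4(b) they add at most $4\sum_{s'<s}c(a_{s'})\le4c(a_s)$ in total. For any scale $a$, the least selected $a_s\ge a$ has $c(a_s)\le2c(a)$. Thus, after step 3,

$$Q_a(H)\le10\,c(a)\qquad\text{for every scale }a.\tag{6}$$

Step 4 does not change the expected value of anyone whose window lies in $[1,n/2]$. It therefore preserves (6), and it establishes the mirrored version of (6). Steps 3 and 4 each increase $Q_n(H)$ by at most $8c^*$, so after step 4,

$$Q_n(H)\le17c^*.\tag{7}$$

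**Comparison with the optimum.** Let $X$ be initial, of size $k$ with $1\le k\le n/2$, and let $D$ attain $L_k^*$. Concavity and $L_0(D)=L_n(D)=0$ give $L_j(D)\le\max\{2,j/k\}L_k^*$ for all $j$. Therefore

$$c(a)\le\max\{2,3a/k\}\,L_k^*,\qquad c^*\le(n/k)\,L_k^*.$$

By regularity, the windows of $X$ lie in $[1,kq]$. Choose $a=3^jq$ with $kq\le a<3kq$.

- If $a$ is a scale, then (6) gives $\ell_H(X)\le90qL_k^*$.
- Otherwise $n<18kq$, and (7) gives $\ell_H(X)\le306qL_k^*$.

For $k>n/2$, apply the same argument to the complement of $X$ in the mirrored instance. Sorting preserves all these bounds. Lemma 3.2, with the concave function $\psi(k)=306qL_k^*$, now shows that the output is $306q$-Lorenz-dominant.

**Running time.** The windows are found by testing feasibility with one extra quota, which is a flow problem [3]. The marginals of distributions on fitted rankings are exactly the doubly stochastic matrices supported on the windows. Given such a matrix, dynamic programming over the groups finds a set attaining $P_k$. So the ellipsoid method, a Birkhoff decomposition and sorting produce the required minimizers.

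Each splice can be listed explicitly. By Carathéodory's theorem it can then be reduced to at most $n$ rankings without changing any expected value. The shuffles in step 5 are also constructive. ∎

## 6 Universality

We now allow arbitrary quotas and the general value functions of [1], namely $V(r,u)=f(r(u))-g(u)$ with $f$ decreasing and $g$ non-decreasing in merit. Under upper bounds, the attainable expected values are described by a submodular function [1, Lemmas A.1 and A.2]. Under two-sided bounds they can encode any polytope.

**Theorem 6.1.** *Let $Y=\{y\in[0,1]^m:My=b\}$ be non-empty, and let $K$ be a real matrix with $m$ columns. Suppose that the matrix obtained by stacking $M$ and $K$ has $\nu$ non-zero entries and no zero row or column. With $O(\nu)$ arithmetic operations and comparisons one can build a ranking instance with at most $9\nu$ individuals, and events $\mathcal E_1,\dots,\mathcal E_m$, with the following property. For every maxmin-fair $F$, the vector $y=(\Pr_F[\mathcal E_j])_j$ lies in $Y$, and $Ky$ is the maxmin-fair vector of $\{Ky':y'\in Y\}$.*

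When $Y$ is a simplex, this covers every explicitly listed instance of the general maxmin-fairness problem [1, Problem 1]. When $K$ has one row, it is a linear-size reduction from linear programming with bounded variables.

*Proof.* Form a matrix $W$ from the rows of $M$, the rows of $-M$, and the rows of $K$, multiplying each row of $K$ by its number of non-zero entries. If necessary, add a balancing row so that every column sums to zero. Then $W$ has at most $3\nu$ non-zero entries. For each row, create a *row group* with one member per non-zero entry.

**Blocks.** Consider a column with non-zero entries $w_1,\dots,w_s$, so $s\ge2$. Put $\sigma_0=1+\sum_e|w_e|$ and $\sigma_e=\sigma_{e-1}-w_e$. All $\sigma_e$ are positive and $\sigma_s=\sigma_0$. Create *link groups* $\Lambda_e$ of two members each, with indices taken modulo $s$.

Entry $w_e$ receives a block of three consecutive positions. These are held by one member each of its row group, $\Lambda_{e-1}$ and $\Lambda_e$, which we enforce by three lower bounds at the end of every block. Call the row group $\mathsf a$, the link with the larger $\sigma$ $\mathsf b$, and the other link $\mathsf c$.

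Two further bounds forbid $\mathsf a$ to be last and $\mathsf c$ to be first in the block. As in Example 1, the valid orders are $\mathsf{bac}$, $\mathsf{abc}$ and $\mathsf{acb}$. Let $f$ drop by $|w_e|$ from the first position to the second, by $\min\{\sigma_{e-1},\sigma_e\}$ from the second to the third, and by 1 between blocks.

If $w_e>0$, call $\mathsf{bac}$ *off* and $\mathsf{acb}$ *on*. If $w_e<0$, exchange these names. Relative to *off*, the total values of the groups change as follows.

| Order | Row group | $\Lambda_{e-1}$ | $\Lambda_e$ |
|---|---|---|---|
| on | $w_e$ | $-\sigma_{e-1}$ | $\sigma_e$ |
| $\mathsf{abc}$, when $w_e>0$ | $w_e$ | $-w_e$ | $0$ |
| $\mathsf{abc}$, when $w_e<0$ | $0$ | $-\sigma_{e-1}$ | $\sigma_{e-1}$ |

Let $\mathcal E_j$ be the event that the first block of column $j$ is on.

**Merits.** Let $U=1+\sum_{i,j}|W_{ij}|$. Choose $g$ constant on each group so that, when all blocks are off:

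- each link has total value 0;
- the groups of the rows $\pm M_i$ have total values $\mp b_i$;
- each group coming from $K$ has mean value $U$, and the balancing group has mean value $3U$.

Order merit by $g$, breaking ties arbitrarily.

For $y\in Y$, let $D_y$ turn the blocks of column $j$ on with probability $y_j$ and off otherwise, and then permute each group uniformly. Members of the links and of the rows $\pm M_i$ get value 0. Members of the group of $K_i$ get $U+(Ky)_i\in(0,2U)$. Members of the balancing group get more than $2U$.

**Correctness.** Let $F$ be maxmin-fair. Since $Y$ is non-empty, all expected values under $F$ are non-negative. By uniqueness and symmetry, they are constant on each group.

Fix a column. Let $\sigma_{e-1}\lambda_e$ be the expected loss of $\Lambda_{e-1}$ in block $e$, and let $\sigma_e\kappa_e$ be the expected gain of $\Lambda_e$ there. The table shows that $\lambda_e\ge\kappa_e$, with equality only if $\mathsf{abc}$ has probability zero. The total value of $\Lambda_e$ is $\sigma_e(\kappa_e-\lambda_{e+1})\ge0$. Going around the cycle,

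$$\lambda_1\ge\kappa_1\ge\lambda_2\ge\dots\ge\kappa_s\ge\lambda_1 .$$

So $\mathsf{abc}$ never occurs, and all blocks of column $j$ are on with the same probability $y_j$. Non-negativity for the rows $\pm M_i$ gives $My=b$. Hence $y\in Y$, and $F$ has the same expected values as $D_y$.

Finally, suppose that some $y'\in Y$ witnessed a failure of (1) for $Ky$. Then $D_{y'}$ would witness a failure of (1) for $F$, because the links and the rows $\pm M_i$ stay at 0, and the balancing group is better off than every group coming from $K$. ∎

## 7 Conclusions

The agreement between maxmin fairness and minimum inequality found in [1] does not extend beyond two groups when quotas are two-sided. With three groups of fixed shares, the two objectives can differ by a factor $n^{1-\varepsilon}$. Under proportional quotas, the best possible guarantee is Lorenz dominance within a factor $\Theta(1/p)$, and attaining it requires a different distribution.

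We have not optimized constants, and Theorem 5.1 is proved only for linear position values. The loss of efficiency in Theorem 4.1 is exhibited among the best-off individuals. We leave open whether, for fixed shares, the maxmin-fair distribution approximates $L_k^*$ within a constant for all $k\le n/2$.

## A Appendix

### A.1 Proof of Lemma 3.1

We use Rado's theorem [18]. If $x$ and $y$ are non-decreasing vectors with equal sums, and every partial sum of $y$ is at least the corresponding partial sum of $x$, then $y$ is a convex combination of permutations of $x$.

The expected positions $x_j=u_j-D[u_j]$ are increasing because the rankings are sorted. The targets $y_j=u_j-\mu$ are increasing too, and the hypothesis is exactly the condition on partial sums. Draw a permutation from the resulting convex combination. Permuting members of one group preserves validity. The combination can be computed by finding a doubly stochastic matrix that maps $x$ to $y$ and decomposing it. ∎

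### A.2 Proof of Lemma 3.2

In each group, take the least concave majorant of the partial sums of the losses, and cut the group into runs at its breakpoints. Each run satisfies the hypothesis of Lemma 3.1. Let $\widehat D$ be the result of shuffling every run. Its losses are the slopes of the majorants, so they are non-increasing along each group.

Every set $X=\{u:-\widehat D[u]\ge\lambda\}$ is therefore initial and a union of runs. For such a set,

$$L_{|X|}(\widehat D)=\ell_{\widehat D}(X)=\ell_D(X)\le\psi(|X|).$$

The sizes of these sets include 0 and $n$, and $L_k(\widehat D)$ is linear in $k$ between consecutive sizes. Concavity of $\psi$ gives the bound for all $k$. ∎

### A.3 Proof of Lemma 3.3

(a) If a group must have at least $j$ members in the top $i$, the windows of its first $j$ members lie in $[1,i]$. If it may have at most $j$, the windows of all its later members lie in $(i,n]$. So a fitted ranking meets both kinds of bound.

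(b) Let $x_j$ be the $j$th position held by the set. The lower bounds say that $x_j\le i$ whenever $\pi i\ge j$, that is, $x_j\le\lceil j/\pi\rceil$. The upper bounds say that $j\le\lceil\pi x_j\rceil$, that is, $x_j>(j-1)/\pi$. The statement about complements follows from $i-\lceil\pi i\rceil=\lfloor(1-\pi)i\rfloor$.

(c) By (b), the endpoints of a window differ by less than $1/\pi+1$, and hence by at most $\lceil1/\pi\rceil$. The $j$th window ends by position $j\lceil1/\pi\rceil$. Since $\pi n$ is an integer, proportional quotas are unchanged by reversing the ranking, which gives the condition at the other end. ∎

### A.4 Proof of Proposition 3.4

Let $-\lambda$ be the minimum expected value under $F$. The values sum to zero, so the maximum is at most $(n-1)\lambda$. Under $D$ the minimum is at most $-\lambda$ and the maximum is at least 0. This proves the first bound.

For the second, let $F'$ and $D'$ be the sorted versions of $F$ and $D$. Apply Lemma 3.2 to $F'$ with $\psi(k)=L_k(F)$. It shows that $L_k(\widehat{F'})\le L_k(F)$ for all $k$, and the lexicographic optimality of $F$ forces equality.

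Each individual's expected values under $F'$ and $D'$ differ by at most $q$, and these differences sum to zero. So every initial $X$ satisfies

$$\ell_{F'}(X)\le L_{|X|}(D)+q\min\{|X|,\,n-|X|\}.$$

The right side is concave in $|X|$, so Lemma 3.2 gives $L_k(F)\le L_k(D)+q\min\{k,n-k\}$. Adding the cases $k=1$ and $k=n-1$ completes the proof. ∎
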